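\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\br}{\mathbb{R}}
\newcommand{\bldr}{\boldsymbol{r}}
\newcommand{\rin}{\boldsymbol{r}_{\mathrm{in}}}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\spr}[2]{\left\langle #1; #2 \right\rangle}
\newcommand{\Zr}{Z_{\mathrm{reg}}}

\title{A Short Proof of Convergence for the Matveev--Hoy--Savkin Algorithm of Extremum Seeking Navigation in Dynamic Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

In extremum seeking navigation, a robot has to find and follow the peak of an unknown scalar field while sensing the field only at its own position. Locating a leak and pursuing a target by the strength of its signal are typical instances. The task is harder when the field changes with time and the robot's speed is limited.

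One family of controllers feeds the measurement into the phase of a rotating velocity vector. Scheinker and Krsti\'c \cite{SK14} studied such laws by averaging, and related Lie bracket methods have been applied to moving extrema \cite{GMZME18}. In these results, the speed grows with the probing frequency, which is taken large enough. Quantitative estimates for static maps are given in \cite{ZF22,MMF25}.

Matveev, Hoy, and Savkin \cite{MHS15,MHS16} examined a law of this form at a prescribed speed; see also \cite{Hoy14}. They consider a zone between two isolines in which the field is smooth, its characteristics are bounded, its gradient is bounded away from zero, and the robot is faster than the isolines. Their main result \cite[Theorems~4.1, 4.2 and Remark~4.1]{MHS15} gives explicit tuning rules under which a robot starting above the lower isoline enters a given vicinity of the maximizer and stays there. The proof in \cite[Sect.~6]{MHS15} takes ten lemmas and two corollaries. It computes the second derivative of the measurement, bounds the transient by Pontryagin's maximum principle, and estimates distances to moving isolines by nonsmooth analysis. We know of no simpler proof in the literature.

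This paper proves the same result, with the explicit tuning rules, from two short lemmas of one-variable calculus. The idea is to read the control law backwards: the measured value equals a linear ramp plus a multiple of the accumulated heading angle. So it can fall behind the ramp only as far as the heading turns clockwise. But the heading can never pass clockwise through the gradient direction, and the gradient turns too slowly to cancel the ramp. No estimate of the robot's position is needed. Under the hypotheses just listed, the argument also bounds the arrival time and shows that one of the three conditions on the gain in \cite{MHS15}, the one involving the acceleration of the isolines, can be deleted.

Several ingredients come from \cite{MHS15}, and all of them are derived anew below. The sign computation at the instants when the velocity points along the gradient is its Lemma~6.3. The turn of the gradient is bounded in its Lemma~6.5 and compared with that of the heading, during the transient, in its Lemma~6.8. The auxiliary level in our last step is that of its Lemmas~6.9 and 6.10. Trapping the error between an output and a ramp by a periodic feedback is also familiar from sliding mode extremum seeking \cite{DODA95}. Our contribution is the inequality of Lemma~\ref{lem.key} and the observation that it yields both arrival and retention.

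Section~\ref{sec.setup} recalls the problem, and Section~\ref{sec.linear} shows the idea in a linear field. Section~\ref{sec.main} states the results, Section~\ref{sec.example} gives an example, and Section~\ref{sec.proof} contains the proofs. The notation follows \cite{MHS15}.

\section{The Problem and the Control Law}\label{sec.setup}

A point robot $\bldr(t)\in\br^2$ starts at $\bldr(0)=\rin$, has maximal speed $\ov v>0$, and measures $d(t):=D[t,\bldr(t)]$, where $D$ is an unknown field. From some time on, it must lie in a given vicinity $V_\star(t)$ of the maximizer of $D(t,\cdot)$. The control law of \cite{MHS15} is
\begin{equation}\label{law}
\dot{\bldr}=\ov v\,\vec e(\theta),\qquad
\theta(t):=\mu\big[d(t)-\nu t-d_\ast\big],\qquad
\vec e(\theta):=(\cos\theta,\sin\theta)^\top ,
\end{equation}
with parameters $\nu>0$, $\mu>0$, $d_\ast\in\br$. The heading $\theta$ is a real number and is not reduced modulo $2\pi$. Thus for any times $s,t$,
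\begin{equation}\label{back}
d(t)-d(s)=\nu(t-s)+\frac{\theta(t)-\theta(s)}{\mu}.
\end{equation}
For continuous $D$, the right-hand side of the differential equation in \eqref{law} is continuous and bounded, so $C^1$ solutions exist on $[0,\infty)$. The results below apply to every solution.

\section{The Argument in a Linear Field}\label{sec.linear}

Let $D=n\spr{\vec e(\varphi)}{\bldr}$, where $n$ and $\varphi$ are constants and $\nu<n\ov v$. The angle $\Psi:=\theta-\varphi$ from the gradient to the velocity obeys
\[
\dot\Psi=\mu(n\ov v\cos\Psi-\nu).
\]
This equation appears in \cite[Sect.~3]{MHS15} and is a form of Adler's phase locking equation \cite{Adler46}. Its right-hand side is positive at the multiples of $2\pi$, so $\Psi$ cannot cross any of them downwards. Hence $\theta(t)-\theta(s)>-2\pi$ for $t\ge s$, and \eqref{back} gives
\[
d(t)-d(s)>\nu(t-s)-2\pi/\mu .
\]
The general proof is the same, except that $\varphi$ varies. If $|\dot\varphi|\le\Omega$, this costs $\Omega/\mu$ in the rate of ascent.

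\section{Convergence in General Dynamic Fields}\label{sec.main}

\subsection{Notation and Field Characteristics}

Let $\nabla D$ and $D''$ be the spatial gradient and Hessian. Where $D$ is $C^2$-smooth and $\nabla D\ne0$, write $\nabla D=\rho N$ with $\rho:=\|\nabla D\|$ and $N=\vec e(\varphi)$. Put $T:=\vec e(\varphi-\pi/2)$ and
\begin{equation}\label{chars}
\begin{gathered}
\lambda:=-\frac{D'_t}{\rho},\qquad
\varkappa:=-\frac{\spr{D''T}{T}}{\rho},\qquad
\tau_\rho:=\frac{\spr{D''N}{T}}{\rho},\\
\omega_\nabla:=-\frac{\spr{\nabla D'_t}{T}}{\rho},\qquad
\omega:=\omega_\nabla-\lambda\tau_\rho .
\end{gathered}
\end{equation}
Along a path with velocity $w$, differentiation of $\nabla D=\rho N$ gives $\nabla D'_t+D''w=\dot\rho N-\rho\dot\varphi T$. The chain rule for $D$ and the $T$-component of this identity read
\begin{equation}\label{chain}
\frac{dD}{dt}=\rho\big(\spr{w}{N}-\lambda\big),\qquad
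\dot\varphi=\omega_\nabla-\tau_\rho\spr{w}{N}+\varkappa\spr{w}{T}.
\end{equation}
These formulas also identify \eqref{chars} with the quantities defined geometrically in \cite{MHS15}. Taking $w=0$ shows that $\omega_\nabla$ is the angular velocity of the gradient at a fixed point. Taking $w=\lambda N$ shows that $\lambda$ and $\omega$ are the front and angular velocities of the isoline. Freezing the field and taking $w=T$ shows that $\varkappa$ is the curvature of the isoline and $\tau_\rho$ is the derivative of $\ln\rho$ along it.

\subsection{Assumptions}

\begin{assumption}\label{ass.field}
The field $D$ is continuous on $[0,\infty)\times\br^2$, and there are differentiable levels $\gamma_-(t)<\gamma_\star(t)<\gamma_+(t)$ with the following properties. On the zone
\[
\Zr:=\{(t,\bldr):\gamma_-(t)\le D(t,\bldr)\le\gamma_+(t)\},
\]
the field agrees with a $C^2$ function defined on an open set containing $\Zr$, and $\nabla D\neq0$ in $\Zr$. Moreover, $D(0,\rin)>\gamma_-(0)$, and $D(t,\bldr)\ge\gamma_\star(t)$ implies $\bldr\in V_\star(t)$.
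\end{assumption}

\begin{assumption}\label{ass.bounds}
There are constants $\Delta_\nabla,\Delta_\gamma,\varepsilon>0$ and $b_\rho,b_\lambda,b^\nabla_\omega,b_\varkappa,b_\tau,\ov\gamma\ge0$ such that
\begin{gather}
\Delta_\nabla\le\rho\le b_\rho,\quad |\lambda|\le b_\lambda,\quad |\omega_\nabla|\le b_\omega^\nabla,\quad
|\varkappa|\le b_\varkappa,\quad |\tau_\rho|\le b_\tau\qquad\text{in }\Zr,\label{bounds}\\
\ov v\ge|\lambda|+\ov\gamma/\rho+\varepsilon\qquad\text{in }\Zr,\label{faster}\\
|\dot\gamma_-|,\,|\dot\gamma_\star|\le\ov\gamma,\qquad
\gamma_-+\Delta_\gamma\le\gamma_\star\le\gamma_+-\Delta_\gamma\qquad\text{on }[0,\infty).\label{levels}
\end{gather}
\end{assumption}

As in \cite[(4.13)]{MHS15}, the constant $\Delta_\gamma$ is taken so small that also
\begin{equation}\label{init}
D(0,\rin)\ge\gamma_-(0)+\Delta_\gamma/2 .
\end{equation}
All of this is contained in the hypotheses of \cite{MHS15}. Our Assumption~\ref{ass.field} holds under its Assumption~4.1 with (4.8), (4.9), and also in the relaxed setting of its Remark~4.1. Our Assumption~\ref{ass.bounds} is a part of its (4.10) and (4.11).

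\subsection{Main Results}

\begin{theorem}\label{th.exist}
Under Assumptions~\ref{ass.field} and \ref{ass.bounds}, the parameters $\nu,\mu,d_\ast$ in \eqref{law} can be chosen so that
\begin{itemize}
\item[\rm(i)] there is a finite $t_0$ such that $\bldr(t)\in V_\star(t)$ for all $t\ge t_0$.
\end{itemize}
For any compact set $K$ in the interior of $\{\bldr:(0,\bldr)\in\Zr\}$, one choice of the parameters serves all $\rin\in K$.
\end{theorem}

To make the choice explicit, put $\Omega:=b_\omega^\nabla+\ov v\sqrt{b_\varkappa^2+b_\tau^2}$. The parameter $d_\ast$ is arbitrary, and $\nu,\mu$ are subject to
\begin{gather}
\nu>\ov\gamma,\qquad \ov v>|\lambda|+\nu/\rho\quad\text{in }\Zr,\label{nu}\\
\mu>\frac{\omega+\tau_\rho(\lambda-\ov v)}{\rho(\ov v-\lambda)-\nu}\quad\text{in }\Zr,\label{mu1}\\
\mu(\nu-\ov\gamma)\ge\max\left\{2\Omega,\ \frac{6b_\rho\,(\ov v+b_\lambda+\ov\gamma/\Delta_\nabla)}{\Delta_\gamma}\right\}.\label{mu2}
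\end{gather}

\begin{theorem}\label{th.main}
Let Assumptions~\ref{ass.field}, \ref{ass.bounds} and inequalities \eqref{init}--\eqref{mu2} hold. Then {\rm(i)} is true with
\begin{equation}\label{time}
t_0=\frac{2}{\nu-\ov\gamma}\,\max\left\{0,\ \gamma_\star(0)-D(0,\rin)+\frac{\Delta_\gamma}{2}+\frac{2\pi}{\mu}\right\}.
\end{equation}
\end{theorem}

Every tuning admitted by \cite[Theorem~4.2]{MHS15} is admitted here. Conditions \eqref{nu} and \eqref{mu1} are its (4.12) and (4.15), without the uniform margins required there. Its condition (4.16) says that for some integer $k\ge1$, the number $\mu(\nu-\ov\gamma)$ exceeds both
\[
2b_\omega^\nabla\Big(1+\frac1k\Big)+2\ov v\sqrt{b_\varkappa^2+b_\tau^2}\,\Big(2+\frac1k\Big)
\quad\text{and}\quad
2b_\rho\frac{(2k+1)\ov v+2\pi(k+1)(b_\lambda+\ov\gamma/\Delta_\nabla)}{\Delta_\gamma}.
\]
Term by term, these are no less than the two entries in \eqref{mu2}. Its remaining condition (4.14) is not needed.

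\begin{remark}\label{rem.sing}
Assumption~\ref{ass.field} allows local extrema and non-smoothness outside $\Zr$. As in \cite[Remark~4.1]{MHS15}, there may also be singular points above or below the zone. By this we mean points at which $D$ is undefined and near which, wherever it is defined, either $D>\gamma_+$ throughout or $D<\gamma_-$ throughout; those of the first kind count as points of $V_\star$. Both theorems then hold for every continuous motion that obeys \eqref{law} away from the singular points.
\end{remark}

\section{Illustrative Example}\label{sec.example}

Let the robot measure only its distance $R:=\|\bldr-\bldr^0(t)\|$ to a moving target $\bldr^0(t)$, so that $D=-R$. The gain recommended for this case in \cite[Proposition~5.2]{MHS15} grows with a bound on the target's acceleration. By Theorem~\ref{th.main}, no such bound is required.

\begin{proposition}
Let $\bldr^0(\cdot)$ be $C^2$-smooth, $\|\dot{\bldr}^0\|\le v_0<\ov v$, and $R_\star>0$. If
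\[
0<\nu<\ov v-v_0,\qquad
\mu>\frac1{R_\star}\max\left\{\frac{2v_0}{\ov v-v_0-\nu},\ \frac{12(\ov v+v_0)}{\nu}\right\},
\]
then from any initial location, the law \eqref{law} with $D=-R$ ensures $R\le R_\star$ for all large $t$.
\end{proposition}

\begin{proof}
For $R>0$, \eqref{chars} gives $\rho=1$, $\lambda=\spr{\dot{\bldr}^0}{N}$, $\varkappa=1/R$, $\tau_\rho=0$, and $\omega=\omega_\nabla=-\spr{\dot{\bldr}^0}{T}/R$. Take $\gamma_+=-R_\star/2$, $\gamma_\star=-R_\star$, and $\gamma_-=D(0,\rin)-2R_\star$. Then Theorem~\ref{th.main} applies with $\ov\gamma=0$, $\Delta_\nabla=b_\rho=1$, $b_\lambda=v_0$, $\Delta_\gamma=R_\star/2$, and $\Omega=2(\ov v+v_0)/R_\star$.
\end{proof}

\section{Proofs of Theorems~\ref{th.exist}, \ref{th.main} and Remark~\ref{rem.sing}}\label{sec.proof}

In the two lemmas, the hypotheses of Theorem~\ref{th.main} hold, and $J$ is a compact time interval on which $[t,\bldr(t)]\in\Zr$. Put
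\[
\delta:=\nu-\ov\gamma>0,\qquad f(t):=d(t)-\ov\gamma t .
\]
On $J$, choose a $C^1$ branch $\varphi(t)$ of the direction angle of $\nabla D[t,\bldr(t)]$. Let $\Psi:=\theta-\varphi$, and let $\psi\in[0,2\pi)$ be the residue of $\Psi$ modulo $2\pi$. By \eqref{chain} with $w=\ov v\vec e(\theta)$ and by \eqref{bounds},
\begin{equation}\label{rates}
\dot d=\rho(\ov v\cos\psi-\lambda),\qquad |\dot\varphi|\le\Omega .
\end{equation}
The first lemma shows that $f$ grows linearly, up to an error of at most $2\pi/\mu$.

\begin{lemma}\label{lem.key}
For all $s\le t$ in $J$,
\begin{equation}\label{key}
f(t)-f(s)\ge\frac\delta2\,(t-s)+\frac{\psi(t)-\psi(s)}{\mu}.
\end{equation}
\end{lemma}

\begin{proof}
Whenever $\Psi$ is a multiple of $2\pi$, the velocity is $\ov vN$. At such an instant, \eqref{chain} gives $\dot\varphi=\omega_\nabla-\ov v\tau_\rho=\omega+\tau_\rho(\lambda-\ov v)$, and so
\[
\dot\Psi=\mu\big[\rho(\ov v-\lambda)-\nu\big]-\big[\omega+\tau_\rho(\lambda-\ov v)\big]>0
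\]
by \eqref{mu1}, whose denominator is positive by \eqref{nu}. Thus $\Psi$ never crosses a multiple of $2\pi$ downwards, i.e., $\Psi-\psi=2\pi\lfloor\Psi/2\pi\rfloor$ is nondecreasing. Since $\theta=\Psi+\varphi$, it follows that
\[
\theta(t)-\theta(s)\ge\psi(t)-\psi(s)-\Omega(t-s).
\]
Substitute this into \eqref{back} and note that $\Omega/\mu\le\delta/2$ by \eqref{mu2}.
\end{proof}

If $\mu>4\pi/\Delta_\gamma$, which is enough for Theorem~\ref{th.exist}, the next lemma is immediate from \eqref{key}. Its proof is needed only to cover every gain allowed by \eqref{mu2}.

\begin{lemma}\label{lem.drop}
For all $s\le t$ in $J$, we have $f(s)-f(t)<\Delta_\gamma/2$.
\end{lemma}

\begin{proof}
Put $M:=b_\rho\ov v$ and $c:=(b_\lambda+\ov\gamma/\Delta_\nabla)/\ov v$. By \eqref{rates}, $\dot f=\rho(\ov v\cos\psi-\lambda-\ov\gamma/\rho)$. So \eqref{nu} and \eqref{bounds} give
\[
\delta\le M,\qquad \dot f\ge-2M,\qquad \dot f\le0\ \Rightarrow\ \cos\psi\le c .
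\]
In turn, $\cos\psi\le c$ implies $|\psi-\pi|\le\frac\pi2(1+c)$. Indeed, $u:=|\psi-\pi|-\frac\pi2$ satisfies $u\le\frac\pi2$ and $\sin u=\cos\psi$, so either $u\le0$ or $u\le\frac\pi2\sin u\le\frac\pi2c$.

Choose $s\le t$ in $J$ to maximize $L:=f(s)-f(t)$; we may assume $L>0$. By maximality, $\dot f(s)\le0$ and $\dot f(t)\le0$, whence $\psi(s)-\psi(t)\le\pi(1+c)$. Using $\delta\le M$ and $t-s\ge L/(2M)$, and then \eqref{key}, we get
\[
\frac{5\delta}{4M}\,L\le L+\frac\delta2(t-s)\le\frac{\pi(1+c)}{\mu}.
\]
By \eqref{mu2}, $M(1+c)/(\mu\delta)\le\Delta_\gamma/6$. Hence $L\le\frac{4\pi}{30}\Delta_\gamma<\Delta_\gamma/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.main}]
Let $\gamma$ be either $\gamma_-$ or $\gamma_\star$. We claim that
\begin{equation}\label{keep}
\text{once } d\ge\gamma+\Delta_\gamma/2,\ \text{ we have } d>\gamma \text{ at all later times.}
\end{equation}
Otherwise, let $t$ be the first later time with $d=\gamma$, and let $s$ be the last time before $t$ with $d=\gamma+\Delta_\gamma/2$. By \eqref{levels}, the robot is in $\Zr$ on $[s,t]$ and
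\[
f(s)-f(t)=\Delta_\gamma/2+\gamma(s)-\gamma(t)+\ov\gamma(t-s)\ge\Delta_\gamma/2 .
\]
This contradicts Lemma~\ref{lem.drop} and proves \eqref{keep}.

By \eqref{init} and \eqref{keep}, $d>\gamma_-$ at all times. If $d<\gamma_\star+\Delta_\gamma/2$ held throughout $[0,t_0]$, the robot would therefore be in $\Zr$ on this interval. Then \eqref{levels}, \eqref{key}, and \eqref{time} would give
\[
d(t_0)-\gamma_\star(t_0)\ge f(t_0)-\gamma_\star(0)\ge d(0)-\gamma_\star(0)+\frac\delta2t_0-\frac{2\pi}\mu\ge\frac{\Delta_\gamma}2,
\]
a contradiction. So $d\ge\gamma_\star+\Delta_\gamma/2$ at some time in $[0,t_0]$. By \eqref{keep}, for all $t\ge t_0$ we have $d(t)>\gamma_\star(t)$ and hence $\bldr(t)\in V_\star(t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.exist}]
Take $\nu:=\ov\gamma+\varepsilon\Delta_\nabla/2$. By \eqref{faster}, $\rho(\ov v-|\lambda|)-\nu\ge\varepsilon\Delta_\nabla/2$ in $\Zr$. This gives \eqref{nu} and bounds the denominator in \eqref{mu1} away from zero. The numerator equals $\omega_\nabla-\ov v\tau_\rho\le\Omega$. So \eqref{mu1} and \eqref{mu2} hold for all large $\mu$, and Theorem~\ref{th.main} yields (i).

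The initial location enters this choice only through \eqref{init}. On $K$ we have $D(0,\cdot)>\gamma_-(0)$, because an interior point with equality would be a local minimum, whereas $\nabla D\ne0$. By compactness, one $\Delta_\gamma>0$ satisfies \eqref{levels} and \eqref{init} for all $\rin\in K$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem.sing}]
The zone $\Zr$ is still closed and contains no singular points. The control law was used only on time intervals spent in $\Zr$. To find these intervals, the proof of Theorem~\ref{th.main} used only the continuity of $d$. For that purpose $d$ can be replaced by its truncation to $[\gamma_-(t),\gamma_+(t)]$, which extends continuously through the singular points.
\end{proof}

\begin{thebibliography}{9}

\bibitem{Adler46}
R.~Adler. A study of locking phenomena in oscillators. \emph{Proceedings of the IRE}, 34(6):351--357, 1946.

\bibitem{DODA95}
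S.~Drakunov, \"U.~\"Ozg\"uner, P.~Dix, and B.~Ashrafi. ABS control using optimum search via sliding modes. \emph{IEEE Transactions on Control Systems Technology}, 3(1):79--85, 1995.

\bibitem{GMZME18}
V.~Grushkovskaya, S.~Michalowsky, A.~Zuyev, M.~May, and C.~Ebenbauer. A family of extremum seeking laws for a unicycle model with a moving target: theoretical and experimental studies. arXiv:1802.09285, 2018.

\bibitem{Hoy14}
M.~Hoy. Methods for collision-free navigation of multiple mobile robots in unknown cluttered environments. arXiv:1401.6775, 2014.

\bibitem{MHS15}
A.~S. Matveev, M.~C. Hoy, and A.~V. Savkin. Proofs of the technical results justifying an algorithm of extremum seeking navigation in dynamic environmental fields. arXiv:1502.02224, 2015.

\bibitem{MHS16}
A.~S. Matveev, M.~C. Hoy, and A.~V. Savkin. Extremum seeking navigation without derivative estimation of a mobile robot in a dynamic environmental field. \emph{IEEE Transactions on Control Systems Technology}, 24(3):1084--1091, 2016.

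\bibitem{MMF25}
F.~Mazenc, M.~Malisoff, and E.~Fridman. Bounded extremum seeking for static quadratic maps using nonlinear transformation and Lyapunov method. \emph{IEEE Transactions on Automatic Control}, 70(5):3288--3295, 2025.

\bibitem{SK14}
A.~Scheinker and M.~Krsti\'c. Extremum seeking with bounded update rates. \emph{Systems \& Control Letters}, 63:25--31, 2014.

\bibitem{ZF22}
Y.~Zhu and E.~Fridman. Extremum seeking via a time-delay approach to averaging. \emph{Automatica}, 135:109965, 2022.

\end{thebibliography}
\end{document}
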